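# Computing ADMM Penalty Parameters for Convex QCQP With a Doubly Logarithmic Number of Linear Solves

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many linear systems must be solved to find penalty parameters with which the alternating direction method of multipliers (ADMM) solves a convex quadratically constrained quadratic program (QCQP) to accuracy $\epsilon$ in one step. For a strictly feasible QCQP with a positive definite cost and $m$ ellipsoidal constraints, we give a deterministic procedure that uses $O(m^4\log(m\log\Xi))$ solves with ADMM matrices. Here $\Xi$ bounds $1/\epsilon$, the inverse Slater margin, and the excess cost of a Slater point. The bound is global. It involves neither the number of variables nor the eigenvalues of the data, and it needs no rank or strict complementarity assumption. It counts solves in exact arithmetic; the auxiliary computation is exponential in $m$. We also prove two lower bounds for deterministic methods. The dependence $\log\log(1/\epsilon)$ is optimal in high dimension, already for $m=1$. Moreover, during the first $m/4-2$ iterations, no rule that adapts one penalty per constraint improves the worst-case convergence factor of over-relaxed ADMM with a constant scalar penalty.**

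***Index Terms*—ADMM, computational complexity, mathematical programming, optimization methods.**

## I. Introduction

ADMM is widely used for the QCQPs that arise in model predictive control (MPC), and its speed depends strongly on its penalty parameters. Under a rank condition, good constant penalties are known in closed form [1], [2], [3]. The resulting iteration bound grows with the square root of a condition number. For linear constraints, adapting one penalty per constraint can be much faster [4], and this has been proved after identification of the active set [5].

For ellipsoidal constraints, Nguyen [1] observed that ADMM can finish in one step if the penalties equal the optimal dual variables. He proposed a multiplicative scheme to approach these values, at the price of one linear solve per update, without a bound on the number of updates. This raises the question studied here: *how many linear solves does it take to find such penalties?*

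The general global bounds known to us are logarithmic in the accuracy. Interior point methods (IPMs) use $O(\sqrt m\log(1/\epsilon))$ Newton steps [6]. Cutting plane methods on the dual use $O(m\log(1/\epsilon))$ solves [7], [8]. Problem-dependent quantities inside the logarithms are omitted here. A single ellipsoid is an exception: Ye [9] showed that $O(\log\log(1/\epsilon))$ solves suffice. His method brackets a scalar root by bisection. With several constraints there is no such bracket, and the Hessian of the dual function can be singular or arbitrarily ill conditioned.

Our main result, Theorem 3, is that a doubly logarithmic bound holds for every $m$, with a factor polynomial in $m$. To our knowledge, it is the first global bound of this kind for $m\ge2$ that is independent of the number of variables. Two lower bounds for deterministic methods complement it. Theorem 1 shows that the dependence on $\epsilon$ is optimal. Theorem 2 shows that at least linear growth in $m$ is unavoidable, and that adaptation does not improve the worst-case convergence factor during roughly the first $m/4$ iterations.

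These are results on the number of solves. The new procedure maintains $(m\log\Xi)^{O(m)}$ candidate vectors in $\mathbb R^m$, and we do not propose it as a real-time solver. Its b/ound improves on the logarithmic ones when $\log\Xi$ is large compared with a power of $m$.

Section II gives the formulation and the cost model. Section III treats one constraint, and Section IV the general case. Section V applies the result to MPC, and Section VI concludes. The longer proofs are in the Appendix.

*Notations:* $\|x\|$ is the Euclidean norm, and $\|x\|_P^2=x^TPx$. We write $\mathbf 1$ for the all-one vector, and $a\circ b$, $a/b$ for the componentwise product and quotient. The set $\{1,\dots,m\}$ is denoted by $\overline{1,m}$. Logarithms are in base two. Constants hidden in $O(\cdot)$ in our results are absolute.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Consider

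$$
\begin{aligned}
\min_{x\in\mathbb R^n}\ & J(x)=\tfrac12x^THx+f^Tx\\
\text{s.t. } & q_i(x)=\tfrac12\left(\|x+b_i\|_{Q_i}^2-1\right)\le0,\quad i\in\overline{1,m},
\end{aligned}\tag{1}
$$

where $H\succ0$ and $Q_i\succeq0$. Its optimal value is $J^*$. We assume that some $\bar x$ satisfies $q_i(\bar x)\le-\sigma<0$ for all $i$. For an accuracy $\epsilon>0$, define

$$
\Delta=J(\bar x)-\min_{x\in\mathbb R^n}J(x),\qquad \Xi=\max\{4,\Delta,1/\sigma,1/\epsilon\}.
$$

None of $\bar x,\sigma,\Delta$ needs to be known. For $\gamma\in\mathbb R^m$, $\gamma\ge0$, put

$$
M(\gamma)=H+\sum_i\gamma_iQ_i,\qquad x(\gamma)=-M(\gamma)^{-1}\Big(f+\sum_i\gamma_iQ_ib_i\Big).
$$

The dual function is $V(\gamma)=J(x(\gamma))+\gamma^Tq(x(\gamma))$.

### B. ADMM and the Cost Model

Write $Q_i=L_i^TL_i$, split $z_i=L_i(x+b_i)$, and give constraint $i$ the penalty $\gamma_i$. With scaled multipliers $u_i$, the $x$-update of ADMM is [1]

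$$
x(k+1)=x(\gamma)+M(\gamma)^{-1}\sum_i\gamma_iL_i^T\big(z_i(k)-u_i(k)\big).
$$

In particular, $x(1)=x(\gamma)$ if $z(0)=u(0)$.

*Definition 1:* A vector $\gamma>0$ is *$\epsilon$-optimal* if $q(x(\gamma))\le0$ and $-\gamma^Tq(x(\gamma))\le\epsilon$.

This condition can be checked from $x(\gamma)$. By weak duality, it implies that $x(\gamma)$ is feasible and $J(x(\gamma))\le J^*+\epsilon$.

A *solve* returns $M(\gamma)^{-1}\xi$ for one chosen $\gamma\ge0$ and one chosen $\xi\in\mathbb R^n$. A *method* is a deterministic procedure that knows $f,Q_i,b_i$, accesses $H$ only through solves, and works in exact real arithmetic. Its other computations are not counted. This class contains the algorithms of [1], with or without relaxation, extrapolation, and restarts. It does not contain IPMs, whose Newton matrices have additional rank-one terms.

### C. A Smoothed Dual Function

Fix a number

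$$
B\ge\max\{\Xi,4m\},\qquad\text{and put }\nu=B^{-2}.\tag{2}
$$

For $X=(x,y)\in\mathbb R^{n+m}$, let $\hat J(X)=J(x)-\nu\mathbf 1^Ty$ and $\hat q_i(X)=q_i(x)+y_i^2/2$. Let $\hat Q_i$ be the Hessian of $\hat q_i$. For $\gamma>0$, the Lagrangian $\mathcal L(X,\gamma)=\hat J(X)+\gamma^T\hat q(X)$ has the Hessian $\hat M(\gamma)=\operatorname{diag}(M(\gamma),\operatorname{diag}\gamma)$. Its minimizer is $X(\gamma)=(x(\gamma),\nu\mathbf 1/\gamma)$, and its minimum is the concave function

$$
W(\gamma)=V(\gamma)-\frac{\nu^2}{2}\sum_i\frac1{\gamma_i}.
$$

*Lemma 1:* The function $W$ has a maximizer $\theta$ in $\mathcal C=[B^{-2},2B^2]^m$. For $\gamma\in[B^{-3},B^3]^m$, one has $W(\theta)-W(\gamma)\le B^4$. If moreover $W(\theta)-W(\gamma)\le B^{-26}$, then $\gamma$ is $\epsilon$-optimal.

*Proof:* Since $q_i\ge-1/2$,

$$
J(\bar x)-\Delta-\tfrac12\mathbf 1^T\gamma\le V(\gamma)\le J(\bar x)-\sigma\mathbf 1^T\gamma .
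$$

Hence a maximizer $\theta>0$ exists, and $W(\theta)-W(\gamma)\le B+mB^3\le B^4$ on the stated box. From $W(\theta)\ge W(\nu\mathbf 1)$ we get $\sigma\mathbf 1^T\theta\le\Delta+m\nu\le2B$. Stationarity gives $\hat q(X(\theta))=0$, so that $\nu/\theta_i\le1$. Thus $\theta\in\mathcal C$.

Stationarity also gives $\mathcal L(X(\theta),\gamma)=W(\theta)$, and therefore

$$
W(\theta)-W(\gamma)=\tfrac12\|X(\gamma)-X(\theta)\|^2_{\hat M(\gamma)}.
$$

If this is at most $B^{-26}$, then $\|X(\gamma)-X(\theta)\|_{\hat Q_i}\le B^{-11}$. By the triangle inequality, $\sqrt{1+2\hat q_i(X(\gamma))}$ is within $B^{-11}$ of one. With $y_i=\nu/\gamma_i$, it follows that

$$
|\hat q_i(X(\gamma))|\le2B^{-11}\le y_i^2/2,\qquad y_i\le2.
$$

Consequently $q_i(x(\gamma))\le0$, and $-\gamma^Tq(x(\gamma))\le m(2B^{-8}+\nu)\le1/B\le\epsilon$. □

## III. The Case $m=1$

### A. A Lower Bound in the Accuracy

We first determine what can be hoped for with one constraint.

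*Theorem 1:* Let $k\ge0$, $n\ge3k+4$, $m=1$, $Q_1=\mathbf I$, $b_1=0$, and $\|f\|=3$. For every method that makes $k$ solves and returns a feasible point $\hat x$, there is a matrix $H$ with $\mathbf I\preceq H\preceq2\mathbf I$ such that

$$
J(\hat x)-J^*\ge\exp\left(-16^{k+2}\right).
$$

*Proof:* See Appendix A. □

For these problems, $\bar x=0$ gives $\sigma=1/2$ and $\Delta\le9/2$. Thus any guarantee that is independent of $n$ requires $\frac14\log\log(1/\epsilon)-O(1)$ solves, even for well conditioned data.

### B. Connection to Earlier Works

Theorem 1 shows that the order obtained in [9] is optimal in our model. Its proof combines the resisting oracle technique of [7], [10] with a moment construction for rational functions. A doubly logarithmic lower bound is also known for general smooth, strongly convex functions given by a second-order oracle [11]. That result concerns a different problem class and a different oracle.

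## IV. General Case

### A. Optimality of a Fixed Penalty in the First Iterations

For $\kappa>1$, define $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

*Theorem 2:* Let $\kappa>1$, $m\ge4k+8$, and $n=2m$. There are a vector $f$ and $m$ disc constraints, of equal radius and on disjoint pairs of coordinates, for which $0$ is feasible and the following holds. For every method that makes $k$ solves and returns a feasible point $\hat x$, there is a matrix $H$ with $\kappa^{-1/2}\mathbf I\preceq H\preceq\kappa^{1/2}\mathbf I$ such that

$$
J(\hat x)-J^*\ge\tfrac15\varrho^{2k+4}\big(J(0)-J^*\big)>0 .
$$

*Proof:* See Appendix B. □

*Remark 1:* On this class, ADMM with the best constant scalar penalty and relaxation factor two contracts by $\varrho$ per iteration [3]. Let $z$ be its feasible iterate and $y$ its multiplier, which is normal to the feasible set at $z$. Then $J(z)-J^*\le(\nabla J(z)+y)^T(z-x^*)$, where $x^*$ is the solution, and both factors decay as $\varrho^k$. The factor $\varrho$ in Theorem 2 is therefore exact.

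*Remark 2:* For $\kappa=m^2$ and $k\le m/4-2$, one has $\varrho^{2k+4}\ge1/3$. Reducing the initial error by a factor of 16 thus takes more than $m/4-2$ solves in the worst case. In particular, the factor $1/2$ suggested by the local analysis in [1] cannot be a uniform global guarantee for any deterministic rule with one penalty per constraint.

### B. A Local Test

We now turn to the upper bound. The plan is to search for $\theta$ on a logarithmic grid. An ordinary gradient cut does not suffice for this, because it can pass between $\theta$ and the nearest grid point. We construct a test that returns either a cut with a definite margin, or a linear equation that $\theta$ satisfies very accurately.

Fix $c\in\mathcal C$, and define

$$
F(s)=W(c\circ s),\qquad s^*=\theta/c,\qquad\lambda(s)=m+\mathbf 1^Ts .
$$

The point $c$ corresponds to $s=\mathbf 1$. We use the constants

$$
\eta=\frac1{1000m},\qquad\bar r=\eta^{24}.
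$$

At a point $s$ with $\frac12\mathbf 1\le s\le2\cdot\mathbf 1$, let $X=X(c\circ s)$, $\hat M=\hat M(c\circ s)$, and

$$
a=c\circ\hat q(X),\qquad G=\hat M^{-1/2}\big[c_1\nabla\hat q_1(X)\ \cdots\ c_m\nabla\hat q_m(X)\big],\qquad\Sigma=G^TG .
$$

The gradient of $F$ at $s$ is $a$, and its Hessian is $-\Sigma$. For $a\neq0$, define the regularized Newton step $d=(\Sigma+t\mathbf I)^{-1}a$ and

$$
r=\|d\|,\qquad p=td=a-\Sigma d,\qquad\pi=\|p\|,\qquad w=\|Gd\|^2 .
$$

Here $t$ is the largest positive number for which $w=\eta\pi$ or $r=1/100$. Such a number exists. Indeed, $w<\eta\pi$ and $r<1/100$ for large $t$. As $t\to0$, either $r\to\infty$, or $\pi\to0$ while $w$ has a positive limit. Thus

$$
w\le\eta\pi,\qquad r\le\tfrac1{100},\qquad\text{and } w=\eta\pi\text{ if }r<\tfrac1{100}.\tag{3}
$$

Finally, put

$$
\ell=F(s)+\tfrac w2,\qquad\tilde p=c\circ\hat q\big(X-\hat M^{-1/2}Gd\big).
$$

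Computing $a,\Sigma,d,\tilde p$ takes $m+1$ solves with one matrix. No matrix square root is needed.

*Lemma 2:* One has $\|\tilde p-p\|\le\eta\pi$. Whenever $s+e>0$,

$$
F(s+e)\le\ell+\tilde p^Te.\tag{4}
$$

For $\|e\|\le1/12$,

$$
\left|F(s+e)-\ell-p^Te+\tfrac12\|G(e-d)\|^2\right|\le3\eta\pi\|e\|+\tfrac14\|G(e-d)\|^2.\tag{5}
$$

In particular,

$$
F(s+d)\ge\ell+(1-3\eta)\pi r.\tag{6}
$$

*Proof:* Let $E=\hat M^{-1/2}(\sum_ic_ie_i\hat Q_i)\hat M^{-1/2}$. Since $\sum_ic_is_i\hat Q_i\preceq\hat M$, one has $\|E\|\le2\|e\|$. The Lagrangian is quadratic, so

$$
\mathcal L\big(X+\hat M^{-1/2}v,\ c\circ(s+e)\big)=F(s)+a^Te+(Ge)^Tv+\tfrac12v^T(\mathbf I+E)v .
$$

Taking $v=-Gd$ gives (4), together with $|(\tilde p-p)^Te|=\frac12|v^TEv|\le w\|e\|$. Minimizing over $v$ gives

$$
F(s+e)=F(s)+a^Te-\tfrac12(Ge)^T(\mathbf I+E)^{-1}Ge .
$$

For $\|e\|\le1/12$, replacing $(\mathbf I+E)^{-1}$ by $\mathbf I$ causes an error of at most

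$$
\tfrac32\|e\|\|Ge\|^2\le3\|e\|\big(w+\|G(e-d)\|^2\big).
$$

After this replacement, the right-hand side equals $\ell+p^Te-\frac12\|G(e-d)\|^2$. This proves (5), and $e=d$ gives (6). □

Algorithm 1 repeats this step. A subscript $j$ marks the quantities computed at $s_j$.

---

**Algorithm 1: Local Test at $c$.**

Set $s_0=\mathbf 1$ and $R_{-1}=0$. For $j=0,1,\dots$:

1. If $c\circ s_j$ is $\epsilon$-optimal, return it.
2. Set $s_{j+1}=s_j+d_j$ and $R_j=R_{j-1}+r_j$. Call step $j$ a *record* if $R_{j-1}\le\eta r_j$.
3. If step $j$ is a record and $r_j\ge\bar r$, return the **cut** $h=2\tilde p_j/(\pi_jr_j)$.
4. If the last four steps are not records, set $r=r_{j-4}$. Let $\bar e$ minimize $e^T\Sigma_je$ subject to $\|e-(s_{j+1}-\mathbf 1)\|\le r/4$. Return the **slab** $(h,r)$, where $h=\Sigma_j\bar e\,/\,\big(\bar e^T\Sigma_j(s_{j+1}-\mathbf 1)\big)$.

---

*Proposition 1:* Assume (2) and $c\in\mathcal C$. Algorithm 1 stops after at most $10m+1$ steps. A returned cut satisfies

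$$
\|h\|\le4/\bar r,\qquad h^T(s^*-\mathbf 1)\ge1.\tag{7}
$$

A returned slab satisfies $B^{-12}<r<\bar r$ and

$$
\|h\|\le4/r,\qquad\left|h^T(s^*-\mathbf 1)-1\right|\le r\lambda(s^*).\tag{8}
$$

*Proof:* See Appendix C. □

The same $r$ appears in both inequalities of (8). The hyperplane $h^T(s-\mathbf 1)=1$ may be very close to the tested point, but then $s^*$ satisfies its equation with a correspondingly small error. This property holds however far $c$ is from $\theta$. It takes the place of local quadratic convergence in the global analysis.

### C. Self-Adaptive Penalty Parameters

We use the centerpoint theorem [12]. It states that for finitely many weighted points in $\mathbb R^m$, there is a point $c$ in their convex hull such that each closed halfspace containing $c$ has at least $1/(m+1)$ of the total weight.

Cover $[B^{-2},2B^2]$ by the least number of closed subintervals whose endpoints have ratio at most $1+\bar r^2$. Their products divide $\mathcal C$ into $N_c$ *cells*, with

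$$
\log N_c=O\big(m\log(m\log B)\big).
$$

---

**Algorithm 2: Penalty Parameter Search.**

Require: $\epsilon$, $B$. Set $P=\mathcal C$, and give every cell the weight one. Repeat:

1. Discard the cells that do not meet $P$. In each remaining cell, choose a *candidate* that belongs to $P$.
2. Let $c$ be a centerpoint of the weighted candidates. Run Algorithm 1 at $c$. If it finds an $\epsilon$-optimal vector, return that vector.
3. Halve the weight of each cell whose candidate $\gamma$ satisfies

$$
h^T(\gamma/c-\mathbf 1)-1\le-\lambda(\gamma/c)/(2m).\tag{9}
$$

4. If a slab was returned, intersect $P$ with the polyhedron $\{\gamma:|h^T(\gamma/c-\mathbf 1)-1|\le r\lambda(\gamma/c)\}$.

---

*Proposition 2:* Assume (2). A cell that contains $\theta$ is never discarded, and its weight is halved at most $10m\log(24\log B)$ times.

*Proof:* See Appendix D. □

We can now prove the main result.

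*Theorem 3:* There is a method that, given $\epsilon>0$ and any strictly feasible problem (1), returns an $\epsilon$-optimal penalty vector after

$$
O\big(m^4\log(m\log\Xi)\big)
$$

solves, with $O(m^3\log(m\log\Xi))$ distinct matrices. It needs no knowledge of $\bar x$, $\sigma$, or $\Delta$.

*Proof:* Suppose first that (2) holds. Condition (9) can be written as

$$
\Big(h+\frac{\mathbf 1}{2m}\Big)^T(\gamma/c-\mathbf 1)\le0 .
$$

It holds on a closed halfspace that contains $c$. Each completed round therefore multiplies the total weight by at most $1-1/(2m+2)$. The initial total is $N_c$, and Proposition 2 bounds the total from below. Hence the number of completed rounds is at most

$$
T(B)=(2m+2)\big(\log N_c+10m\log(24\log B)\big)=O\big(m^2\log(m\log B)\big).
$$

By Proposition 1, an $\epsilon$-optimal vector is found within $(T(B)+1)(10m+1)$ steps. Each step uses one matrix and $m+1$ solves.

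To remove the knowledge of $B$, run Algorithm 2 with $\log B_l=(4m)^{2^l}$ for $l=0,1,\dots$. Abandon a run if it exceeds the above number of steps or if an instruction is undefined. Every returned vector is correct, since Definition 1 is checked directly. Run $l$ takes $O(2^lm^3\log(4m))$ steps. The first $l$ with $B_l\ge\Xi$ satisfies

$$
2^l\log(4m)\le\max\{\log(4m),\,2\log\log\Xi\},
$$

and this run succeeds. Summing the geometric series completes the proof. □

*Remark 3:* By Theorems 1 and 3, for each fixed $m$ and fixed bounds $\Delta\le D$, $1/\sigma\le D$ with $D\ge5$, the worst-case number of solves over all dimensions is $\Theta(\log\log(1/\epsilon))$. For the lower bound with $m>1$, repeat the constraint of Theorem 1.

### D. Connection to Earlier Works

Centerpoints have been used for oracle optimization over nonconvex ground sets [13]. A related balanced-point search finds fixed points of contractions with few queries and heavy auxiliary computation [14]. The halving of weights comes from the weighted majority algorithm [15]. The determinant estimate in Appendix D is of the type used for the eluder dimension of linear functions [16]. Regularized Newton steps are known to converge quadratically near singular solutions under a local error bound [17], in a neighborhood that depends on the data. The new ingredient is Proposition 1, which is global and whose number of steps depends only on $m$.

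Algebraic methods also attain a doubly logarithmic dependence on the accuracy [18], and they handle a fixed number of nonconvex quadratic constraints in polynomial time [19]. They work with the complete problem data, and do not give a number of solves independent of $n$.

## V. Application to Model Predictive Control

Consider $\chi(t+1)=\mathcal A\chi(t)+\mathcal Bv(t)$ with a given initial state, a horizon $N$, and a convex quadratic cost with a positive definite input weight. Impose $m$ constraints

$$
\sum_{t=0}^{N}\|\chi(t)\|^2_{\mathcal Q_{i,t}}+\sum_{t=0}^{N-1}\|v(t)\|^2_{\mathcal R_{i,t}}\le1,\qquad i\in\overline{1,m},
$$

with positive semidefinite weights. Terminal ellipsoids and energy budgets are of this form. If the constraints are strictly feasible, eliminating the states and completing squares gives (1). A solve is then an unconstrained linear quadratic problem with reweighted stage costs, which takes one Riccati recursion.

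By Theorem 3, $O(m^4\log(m\log\Xi))$ Riccati recursions produce an input sequence that satisfies all constraints and whose cost is within $\epsilon$ of the optimum. The horizon and the state dimension enter this count only through $\Xi$. If constraints are imposed separately at each stage, then $m$ itself grows with $N$.

## VI. Conclusion

For strictly feasible QCQPs with a positive definite cost and ellipsoidal constraints, penalties that make one ADMM step $\epsilon$-accurate can be found with $O(m^4\log(m\log\Xi))$ solves. Among deterministic methods, the dependence on $\epsilon$ is optimal, and the dependence on $m$ must be at least linear. Two questions remain open: the correct power of $m$, and whether a doubly logarithmic number of solves can be achieved with auxiliary work polynomial in $m$ and $\log\Xi$.

## Appendix

Notation introduced in a proof is local to that proof.

### A. Proof of Theorem 1

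Let $N=2k+2$ and $\lambda_j=1+j/N$ for $j=0,\dots,N$. We maintain positive weights $\mu_j$ with sum 9, starting from equal weights. They define the inner product $\langle u,v\rangle=\sum_j\mu_ju(\lambda_j)v(\lambda_j)$ for functions on these nodes. Let $\theta\ge0$ solve

$$
\psi(\theta)=\sum_j\frac{\mu_j}{(\lambda_j+\theta)^2}=1.
$$

Then $\theta\in[1,2]$, and $1/4\le-\psi'\le3$ on $[1,2]$.

*Answering the solves.* After $i$ solves with penalties $\gamma_1,\dots,\gamma_i$, put

$$
D_i(\lambda)=\prod_{l\le i}\frac{\lambda+\gamma_l}{2+\gamma_l},\qquad\mathcal R_i=\{p/D_i:\ p\text{ a polynomial},\ \deg p\le i\}.
$$

We maintain a linear isometry $U:\mathcal R_i\to\mathbb R^n$ with $U1=f$, and a subspace $Z\perp U\mathcal R_i$ of dimension at most $i$.

Given the next pair $(\gamma_{i+1},\xi)$, write $\xi=Uu+z$ with $u\in\mathcal R_i$ and $z\perp U\mathcal R_i$, and add $z$ to $Z$. Change $\mu$ as described below, preserving the inner product on $\mathcal R_i$. Extend $U$ to an isometry from $\mathcal R_{i+1}$ into $Z^\perp$, and answer

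$$
U\Big(\frac{u}{\lambda+\gamma_{i+1}}\Big)+\frac z{1+\gamma_{i+1}}.
$$

At the end, decompose $\hat x=U\hat u+\hat z$ in the same way, and add $\hat z$ to $Z$. Since $n\ge3k+4$, we can extend $U$ to an isometry from all functions on the nodes into $Z^\perp$. Define $HUu=U(\lambda u)$, and $H=\mathbf I$ on the orthogonal complement of the range of $U$. This $H$ reproduces every answer. Its dual function is

$$
V(\gamma)=-\frac12\sum_j\frac{\mu_j}{\lambda_j+\gamma}-\frac\gamma2,
$$

and $J^*=V(\theta)$.

*Changing the weights.* Let $\alpha_j=(-1)^j\binom Nj2^{-N}$ and $\beta=100^{-N}$. The coefficients $\alpha_j$ annihilate polynomials of degree less than $N$. For $\deg p\le N$ and $\theta\in[1,2]$, the finite difference formula gives

$$
\sum_j\frac{\alpha_jp(\lambda_j)}{\lambda_j+\theta}=p(-\theta)E(\theta),\qquad E(\theta)=\frac{N!\,(2N)^{-N}}{\prod_j(\lambda_j+\theta)}\ge\beta.\tag{10}
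$$

Put $\delta_i=\beta^{8^i}$. We keep $|\theta-\gamma_l|\ge\delta_l$ for all past solves $l$. After $i$ solves this implies

$$
|D_i(-\theta)|\ge\prod_{l=1}^i(\delta_l/5)\ge\delta_i^2 .
$$

Before answering solve $i+1$, add

$$
\pm\frac{\delta_i}{10}\,\alpha_jD_i(\lambda_j)^2(\lambda_j+\theta)
$$

to $\mu_j$. Since $2i+1<N$, the inner product on $\mathcal R_i$ is preserved, and so is the total weight. By (10) and $0<D_i(\lambda_j)\le1$, the value $\psi(\theta)$ changes by an amount between $\beta\delta_i^5/10$ and $\delta_i/20$, with the chosen sign. The root therefore moves by at least $\beta\delta_i^5/30\ge2\delta_{i+1}$, and by at most $\delta_i/5$.

Choose the sign that moves the root away from $\gamma_{i+1}$. All later moves sum to at most $\delta_{i+1}$, so the separation persists.

*The error.* After the last solve, consider also $\mu_j'=\mu_j-\delta_k\alpha_jD_k(\lambda_j)^2$. All changes to a weight sum to at most $2\beta$, so all weights used are positive. Since $2k+1<N$, the weights $\mu$ and $\mu'$ give the same values of $\langle u,v\rangle$ and $\langle u,\lambda v\rangle$ on $\mathcal R_k$. The two resulting problems have the same answers and the same cost at $\hat x$.

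By (10), the dual function of the second problem exceeds that of the first at $\theta$ by at least $\beta\delta_k^5/2\ge\delta_{k+1}$. Weak duality for the second problem now shows that, in the first,

$$
J(\hat x)-J^*\ge\delta_{k+1}\ge\exp(-16^{k+2}).\qquad\square
$$

### B. Proof of Theorem 2

Put $\tau=\kappa^{-1/2}$. Split $\mathbb R^{2m}$ into $m$ pairs. Let $\mathcal T$ and $\mathcal N$ be spanned by the first and the second coordinates of the pairs, respectively. Let $\Omega$ rotate each pair by a right angle, so that $\Omega\mathcal T=\mathcal N$.

Fix a unit vector $e\in\mathcal T$. Let $f=-e+(2k+3)\mathbf 1_{\mathcal N}$, where $\mathbf 1_{\mathcal N}\in\mathcal N$ has all second coordinates equal to one. Constrain each pair to the disc with center $(0,R)$ and radius $R$, with $R$ chosen below. Feasible points have nonnegative second coordinates. Each matrix $\Gamma=\sum_i\gamma_iQ_i$ is diagonal and commutes with $\Omega$.

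We maintain orthogonal subspaces $\mathcal A,\mathcal B$, on which $H$ is fixed to be $\tau\mathbf I$ and $\tau^{-1}\mathbf I$, respectively. We also maintain $x,y$ such that

$$
x\in\mathcal T,\quad e^Tx=1,\quad y\in e+\mathcal N,\quad p=x-\tau y\perp\mathcal B,\quad p'=y-\tau x\perp\mathcal A.\tag{11}
$$

Let $\Phi=p^Tp'$. Initially $\mathcal A=\mathcal B=\{0\}$, $x=y=e$, and $\Phi=(1-\tau)^2$.

*Answering a solve.* Given $(\Gamma,\xi)$, define

$$
S=(\tau\mathbf I+\Gamma)^{1/2}(\mathbf I+\tau\Gamma)^{-1/2},\qquad\tilde\xi=\big((\tau\mathbf I+\Gamma)(\mathbf I+\tau\Gamma)\big)^{-1/2}\xi .
$$

If $Sa+S^{-1}b=\tilde\xi$ with $a\in\mathcal A$ and $b\in\mathcal B$, then $a+\tau b$ is the correct answer. It thus suffices to enlarge $\mathcal A,\mathcal B$ so that $\tilde\xi$ belongs to the orthogonal sum $\mathcal K=S\mathcal A+S^{-1}\mathcal B$. Each subspace will gain at most one dimension.

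Choose $d\in\mathcal T$ with $e^Td=0$ and $\|d\|^2=2\Phi/(1+\tau)^2$, such that

$$
g=S(d-\tau\Omega d),\qquad g'=S^{-1}(\Omega d-\tau d)
$$

are both orthogonal to $\mathcal K$, $\tilde\xi$, $Sp$, and $S^{-1}p'$. During the first $k+1$ solves, these are at most $4k+7<m$ homogeneous linear conditions, so $d$ exists. Then

$$
g^Tg'=-2\tau\|d\|^2,\qquad\|g\|\|g'\|=(1+\tau^2)\|Sd\|\|S^{-1}d\|\ge2\Phi+g^Tg'\ge0.\tag{12}
$$

Replace $x,y$ by $x+d,y+\Omega d$. This preserves (11), adds $g,g'$ to $Sp,S^{-1}p'$, and multiplies $p^Tp'$ by $\varrho^2$. For the rest of this solve, $\Phi$ denotes the old value.

Let $P,P',z$ be the projections on $\mathcal K^\perp$ of the new $Sp$, the new $S^{-1}p'$, and $\tilde\xi$. If $z=0$, no enlargement is needed. Otherwise, let $P_1,P_1'$ be the scalar components of $P,P'$ along $z$, and let $P_2,P_2'$ be the parts orthogonal to $z$. Put $c_0=(P_2-g)^T(P_2'-g')$.

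By (11), the components of $Sp$ and $S^{-1}p'$ in $\mathcal K$ are orthogonal to each other. Hence $P_1P_1'=\Phi-c_0$, while $P_2^TP_2'=c_0+g^Tg'$. The Cauchy–Schwarz inequality and (12) give

$$
\|P_2\|\|P_2'\|\ge|c_0|+\|g\|\|g'\|\ge\left|2P_1P_1'+P_2^TP_2'\right| .
$$

On the unit sphere of $\mathcal K^\perp\cap z^\perp$, the product $(u^TP_2)(u^TP_2')$ takes all values between $\frac12(P_2^TP_2'\pm\|P_2\|\|P_2'\|)$. It therefore equals $-P_1P_1'$ for some $u$. For this $u$, the projections of $P$ and $P'$ on the plane spanned by $z,u$ are orthogonal. In this plane we can write $z=\alpha+\beta$ with

$$
\alpha\perp\beta,\qquad\alpha\perp P',\qquad\beta\perp P .
$$

Add $S^{-1}\alpha$ to $\mathcal A$ and $S\beta$ to $\mathcal B$. The subspaces remain orthogonal, (11) still holds, and the solve is answered.

*The error.* Treat the output as one more solve, with $\Gamma=0$ and $\xi=\hat x$. Afterwards,

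$$
\hat x\in\mathcal A+\mathcal B,\qquad\Phi=(1-\tau)^2\varrho^{2k+2}\ge\varrho^{2k+4},\qquad\|x\|,\|y\|\le2k+3 .
$$

Extend $H$ to $(\mathcal A+\mathcal B)^\perp$ by $\tau\mathbf I$ to obtain $H_1$, and by $\tau^{-1}\mathbf I$ to obtain $H_2$. Both reproduce all answers, and their costs satisfy $J_1(\hat x)=J_2(\hat x)$. The vector $y+f$ lies in $\mathcal N$ and is nonnegative. Hence

$$
J_2(\hat x)\ge\tfrac12\hat x^TH_2\hat x-y^T\hat x\ge\underline J:=-\tfrac12y^TH_2^{-1}y .
$$

By (11), $y$ and $H_1x$ have the same component in $\mathcal A+\mathcal B$, and $f^Tx=-y^Tx=-1$. With $\perp$ marking the components in $(\mathcal A+\mathcal B)^\perp$,

$$
\begin{aligned}
\Phi&=(1+\tau^2)x_\perp^Ty_\perp-\tau\big(\|x_\perp\|^2+\|y_\perp\|^2\big),\\
\underline J-J_1(x)&=x_\perp^Ty_\perp-\tfrac\tau2\big(\|x_\perp\|^2+\|y_\perp\|^2\big)\ge\Phi/2 .
\end{aligned}
$$

In particular, $\underline J\ge J_1(x)\ge-1$.

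The distance from $x$ to the feasible set is at most $(2k+3)^2/(2R)$. So $R$ can be fixed in advance, in terms of $k,m,\kappa$ only, such that $\delta:=\underline J-J_1^*\ge\Phi/4$. Finally,

$$
\frac{J_1(\hat x)-J_1^*}{J_1(0)-J_1^*}\ge\frac\delta{1+\delta}\ge\frac\Phi5.\qquad\square
$$

### C. Proof of Proposition 1

Call a record *small* if its length is less than $\bar r$. Step 0 is a record. A small record $j$ is followed by at most four consecutive non-records, and for these

$$
R_i\le2(1+1/\eta)^4r_j<1/100 .\tag{13}
$$

Thus all evaluated points satisfy $\|s_i-\mathbf 1\|<1/100$, and Lemmas 1 and 2 apply. By (3), $w_i=\eta\pi_i$ at every step except possibly one that returns a cut. By (6),

$$
F(s_i)\le\ell_i\le F(s_{i+1}).
$$

If step $i+1$ does not return a cut, then (4) gives

$$
\tfrac\eta2\pi_{i+1}\le\ell_{i+1}-\ell_i\le F(s_{i+2})-\ell_i\le2\pi_iR_{i+1}.\tag{14}
$$

*1) Number of steps.* We show that well separated records have almost orthogonal directions. Let $j$ and $k\ge j+2$ be small records. Put $u_i=d_i/r_i$ and $e=s_{k+1}-s_j$. Then

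$$
\|e-d_k\|\le\eta r_k,\qquad\|e\|\le2r_k,\qquad R_{j+1}\le\eta r_k .
$$

Since $F(s_j+e)\ge\ell_j$, inequality (5) at step $j$ yields

$$
\tfrac14\|G_j(e-d_j)\|^2\le p_j^Te+6\eta\pi_jr_k.\tag{15}
$$

In particular, $u_j^Te\ge-6\eta r_k$.

For an upper bound, take $e'=d_j+(e-d_j)/6$, which satisfies $\|e'\|\le r_k$. By (5) and (15),

$$
\begin{aligned}
F(s_j+e')&\ge\ell_j+\tfrac16p_j^Te-\tfrac1{48}\|G_j(e-d_j)\|^2-3\eta\pi_jr_k\\
&\ge\ell_j+\tfrac1{12}p_j^Te-4\eta\pi_jr_k .
\end{aligned}
$$

On the other hand, (14) gives $\ell_{j+1}\le\ell_j+2\eta\pi_jr_k$ and $\pi_{j+1}\le4r_k\pi_j\le\eta\pi_j$. Using (4) at step $j+1$,

$$
F(s_j+e')\le\ell_{j+1}+\pi_{j+1}r_k\le\ell_j+3\eta\pi_jr_k .
$$

Thus $u_j^Te\le84\eta r_k$, and $|u_j^Tu_k|\le85\eta<1/m$.

If there were $2m+1$ small records, taking every second one would give $m+1$ unit vectors in $\mathbb R^m$ with a strictly diagonally dominant Gram matrix. This is impossible. There are therefore at most $2m$ small records, and at most $10m+1$ steps.

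*2) The cut.* Since $F(s^*)\ge F(s_{j+1})$, (4) and (6) give $\tilde p_j^T(s^*-s_j)\ge(1-3\eta)\pi_jr_j$. Step $j$ is a record, so $\|s_j-\mathbf 1\|\le\eta r_j$. Hence $\tilde p_j^T(s^*-\mathbf 1)\ge\pi_jr_j/2$. Together with $\|\tilde p_j\|\le2\pi_j$, this proves (7).

*3) The slab.* Let $j$ be the last record, $k=j+4$, and $r=r_j$. Four applications of (14), with (13), give

$$
\pi_k\le(9\eta^{-5}r)^4\pi_j\le\eta^2r^3\pi_j.\tag{16}
$$

Let $\|v\|\le r/4$. By (4) at step $j$, $F(\mathbf 1+v)\le\ell_j+0.26\pi_jr$. By (6), $\ell_k\ge\ell_j+0.99\pi_jr$. By (5) at step $k$,

$$
F(\mathbf 1+v)\ge\ell_k-\pi_k-\tfrac34\|G_k(s_{k+1}-\mathbf 1-v)\|^2 .
$$

These three inequalities and (16) imply

$$
D:=\|G_k\bar e\|\ge\tfrac12\sqrt{\pi_jr}.
$$

The optimality of $\bar e$ means that $\bar e^T\Sigma_ke\ge D^2$ throughout the ball in Algorithm 1. Equivalently,

$$
\bar e^T\Sigma_k(s_{k+1}-\mathbf 1)\ge D^2+\tfrac r4\|\Sigma_k\bar e\| .
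$$

Thus $h$ is well defined, $\|h\|\le4/r$, and

$$
|h^T(s^*-\mathbf 1)-1|=|h^T(s^*-s_{k+1})|\le\|G_k(s^*-s_{k+1})\|/D.\tag{17}
$$

Write $\lambda=\lambda(s^*)$, so that $\|s^*-s_{k+1}\|\le2\lambda$. The vector $e=d_k+(s^*-s_{k+1})/(30\lambda)$ has norm at most $1/12$. By concavity, $F(s_k+e)\ge F(s_{k+1})\ge\ell_k$. Inequality (5) then gives

$$
\|G_k(s^*-s_{k+1})\|\le30\lambda\sqrt{\pi_k}.
$$

By (16), the right-hand side of (17) is at most $60\eta r\lambda\le r\lambda$. This proves (8).

It remains to bound $r$ from below. Since $c,\theta\in\mathcal C$, one has $\lambda\le B^5$. Lemma 1 gives $\eta\pi_j/2=\ell_j-F(s_j)\le B^4$. The vector $c\circ s_k$ is not $\epsilon$-optimal, so Lemma 1, (4), and (16) yield

$$
B^{-26}<F(s^*)-F(s_k)\le5\lambda\pi_k\le10\eta B^9r^3 .
$$

Hence $r>B^{-12}$. □

### D. Proof of Proposition 2

By (8), $\theta$ always belongs to $P$, so its cell is not discarded. In a given round, let $\gamma$ be the candidate of this cell, and let $s=\gamma/c$. Since $\gamma$ and $\theta$ share a cell,

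$$
\|s-s^*\|\le\bar r^2\lambda(s),\qquad\tfrac12\lambda(s^*)\le\lambda(s)\le2\lambda(s^*).
$$

If a cut is returned, (7) gives

$$
h^T(s-\mathbf 1)-1\ge-4\bar r\lambda(s)>-\lambda(s)/(2m).
$$

The weight is therefore halved only in rounds that return a slab. For each such halving, define

$$
v=\gamma/\theta-\mathbf 1,\qquad z=\frac{h\circ s^*}{r\lambda(s^*)} .
$$

Then $\|v\|\le1$, $\|z\|\le4/r^2$, and $z^Tv=h^T(s-s^*)/(r\lambda(s^*))$. By (8) and (9),

$$
|z^Tv|\ge\frac1{4mr}-1\ge\frac1{5mr}.\tag{18}
$$

Every later candidate $\gamma'$ of the cell lies in this slab, as does $\theta$. For $v'=\gamma'/\theta-\mathbf 1$, this gives

$$
|z^Tv'|\le3.\tag{19}
$$

Group the halvings by the interval $(\delta^2,\delta]$ that contains $r$, where $\delta=\bar r^{\,2^l}$ and $l\ge0$. Since $r>B^{-12}$, at most $\log(24\log B)$ groups are nonempty.

Suppose that one group has at least $10m$ members. List the first $10m$ in order as $(z_i,v_i)$, and put $A_i=\mathbf I+\sum_{j<i}z_jz_j^T$. By (19), $v_i^TA_iv_i\le90m$. By (18) and the Cauchy–Schwarz inequality,

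$$
z_i^TA_i^{-1}z_i\ge\frac{(z_i^Tv_i)^2}{v_i^TA_iv_i}\ge\frac1{2250m^3\delta^2}\ge\frac1\delta .
$$

Since $\det A_{i+1}=(1+z_i^TA_i^{-1}z_i)\det A_i$, we obtain $\det A_{10m+1}\ge\delta^{-10m}$. However, $\|z_i\|^2\le16\delta^{-8}$ implies

$$
\det A_{10m+1}\le(1+160m\delta^{-8})^m\le\delta^{-9m}.
$$

This is a contradiction. Each group has fewer than $10m$ members, which proves the bound. □

## References

[1] H.-N. Nguyen, "Optimal parameter selection for ADMM: Quadratically constrained quadratic program," *IEEE Trans. Autom. Control*, 2025, doi: 10.1109/TAC.2025.3566632.

[2] E. Ghadimi, A. Teixeira, I. Shames, and M. Johansson, "Optimal parameter selection for the alternating direction method of multipliers (ADMM): Quadratic problems," *IEEE Trans. Autom. Control*, vol. 60, no. 3, pp. 644–658, 2015.

[3] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas-Rachford splitting and ADMM," *IEEE Trans. Autom. Control*, vol. 62, no. 2, pp. 532–544, 2017.

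[4] P. C. N. Verheijen, D. Goswami, and M. Lazar, "SuperADMM: Solving quadratic programs faster with dynamic weighting ADMM," 2025, arXiv:2506.11608.

[5] A. Zaupa and M. Johansson, "Accelerating convergence of ADMM for quadratic programming through per-constraint penalty adaptation," 2026, arXiv:2612.18827.

[6] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[7] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[8] I. Usmanova, M. Kamgarpour, A. Krause, and K. Levy, "Fast projection onto convex smooth constraints," in *Proc. Int. Conf. Mach. Learn.*, 2021.

[9] Y. Ye, "Combining binary search and Newton's method to compute real roots for a class of real functions," *J. Complexity*, vol. 10, pp. 271–280, 1994.

[10] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, pp. 153–175, 1992.

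[11] Y. Arjevani, O. Shamir, and R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization," *Math. Program.*, vol. 178, pp. 327–360, 2019.

[12] R. Rado, "A theorem on general measure," *J. London Math. Soc.*, vol. 21, pp. 291–300, 1946.

[13] A. Basu and T. Oertel, "Centerpoints: A link between optimization and convex geometry," *SIAM J. Optim.*, vol. 27, no. 2, pp. 866–889, 2017.

[14] X. Chen, Y. Li, and M. Yannakakis, "Computing a fixed point of contraction maps in polynomial queries," in *Proc. ACM Symp. Theory Comput.*, 2024.

[15] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Inf. Comput.*, vol. 108, no. 2, pp. 212–261, 1994.

[16] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," in *Proc. Adv. Neural Inf. Process. Syst.*, 2013.

[17] D.-H. Li, M. Fukushima, L. Qi, and N. Yamashita, "Regularized Newton methods for convex minimization problems with singular solutions," *Comput. Optim. Appl.*, vol. 28, pp. 131–147, 2004.

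[18] J. Renegar, "On the computational complexity of approximating solutions for real algebraic formulae," *SIAM J. Comput.*, vol. 21, no. 6, pp. 1008–1025, 1992.

[19] D. Bienstock, "A note on polynomial solvability of the CDT problem," *SIAM J. Optim.*, vol. 26, no. 1, pp. 488–498, 2016.
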